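# Extrapolation along the Decision Path of a Random Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

The extrapolated random tree of Cai et al. (2023) exploits high-order smoothness by averaging responses over new cells built around each query. We determine when the tree's own cells already suffice. A *path estimator* may use all covariates, but sees the responses only through the means of the nodes that contain the query. We find the exact exponent of the best worst-case integrated squared error of such estimators. The setting is $s$-Hölder regression in fixed dimension $d$, with a positive design density that has a given modulus of continuity, on data-independent trees that halve a longest edge. For one random tree the exponent is

$$\min\Big\{\frac{2s}{2s+d},\ \frac{7}{d+4},\ \frac{8}{d+6}\Big\}.$$

Thus the path alone gives the minimax rate for every $s$ when $d\le2$, and for $s\le7/2$ in every dimension, but it saturates when $d\ge3$. Cyclic tie-breaking changes the 7 to 6. A second random tree removes the middle term, and further trees do not improve the exponent. The bounds match up to constants below the saturation threshold, and up to a factor $n^\varepsilon$ from the threshold on. Finally, a fixed cutting schedule that departs from the longest-edge rule removes the saturation.

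## 1. Introduction

A regression tree is easy to interpret because a prediction comes with a short list of nested regions and their mean responses. The usual predictor keeps only the last mean, which limits its accuracy on smooth functions. For the random tree that halves a longest edge, Cai et al. (2023, Theorem 3.2) give a lower bound of order $n^{-2/(d+2)}$ under uniform design and a gradient condition. Tan et al. (2022) prove related bounds for leaf averages in additive models. The minimax rate at Hölder smoothness $s$ is $n^{-2s/(2s+d)}$ (Stone, 1982).

Several methods close this gap by combining averages over more regions. Mondrian forests reach smoothness two away from the boundary (Mourtada et al., 2020). Cattaneo et al. (2023) combine large Mondrian forests at several resolutions. They obtain the optimal rate at interior points for every $s$, provided that the design density has smoothness $s-1$. Okuno & Shimodaira (2020) extrapolate nearest-neighbour averages to radius zero. The *extrapolated random tree for regression* (ERTR) of Cai et al. (2023) extrapolates averages over copies of the leaf shrunk towards the query. These copies are not nodes of the tree, so ERTR revisits the raw sample for each prediction.

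Yet the tree already supplies cells that shrink towards the query, namely the nodes on its decision path. Hierarchical shrinkage (Agarwal et al., 2022) takes convex combinations of their means to reduce variance. We ask how far the same means can reduce bias. Reconstructing a polynomial from cell averages is a classical idea (see Donoho, 1994), but it ordinarily uses neighbouring cells. Along a nested path, a nonzero polynomial can have mean zero on every cell, and the rate depends on how often this happens. Our contributions are the following.

(i) We construct the *path-extrapolated tree* (PET), which combines a bounded number of node means. On the same random tree as ERTR, it attains $n^{-2s/(2s+d)}$ for all $s$ below an explicit threshold. The threshold exceeds $7/2$, and is infinite for $d\le2$. The design density needs only positive bounds and a modulus of continuity.

(ii) For $d\ge3$ we prove that no function of the path means improves the exponent beyond this threshold, even under uniform design. PET matches this bound up to $n^\varepsilon$. We obtain the exact exponents for cyclic trees and for forests of any size as well.

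(iii) We trace the obstruction to the cutting rule. For each $s$ and $d$, an explicit periodic schedule of midpoint cuts makes path extrapolation minimax optimal.

## 2. Methodology

Section 2.1 fixes the model, and Section 2.2 defines the trees and the class of estimators. Sections 2.3 and 2.4 construct PET.

### 2.1. Preliminaries

We observe i.i.d. pairs $(X_i,Y_i)$, $1\le i\le n$, from a law $\mathrm P$ on $\mathcal X\times\mathbb R$, where $\mathcal X=[0,1)^d$. Write $f(x)=\mathbb E(Y\mid X=x)$. Let $s=k+\alpha$ with an integer $k\ge0$ and $0<\alpha\le1$. Fix $c_0\in(0,1]$ and a nondecreasing function $\omega\ge0$ with $\omega(0+)=0$. The class $\mathcal P_s$ consists of the laws such that:

- $f$ and its partial derivatives up to order $k$ are bounded by 1, and those of order $k$ are $\alpha$-Hölder with constant 1;
- $\operatorname{Var}(Y\mid X)\le1$;
- $X$ has a density $\mu$ with $c_0\le\mu\le1/c_0$ and $|\mu(x)-\mu(x')|\le\omega(\|x-x'\|_\infty)$.

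The risk is $\mathcal E(\hat f,\mathrm P)=\mathbb E\int(\hat f-f)^2\,d\mathrm P_X$, with expectation over the sample and the trees.

Let $\Pi_l$ be the space of polynomials of total degree at most $l$, and let $\|q\|_B=\sup_B|q|$. For a set $B$, let $N_B$ count the sample points in $B$. Let $\bar Y_B$ and $\bar q_B$ be the means of $Y_i$ and $q(X_i)$ over these points, with empty means set to zero. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ do not depend on $n$, $x$, $\mathrm P$ or the realization of the trees. Throughout,

$$K=\max(k,2),\qquad s_2=\min(s,2),\qquad s_3=\min(s,3),\qquad \Lambda=\log_2n.$$

### 2.2. Max-Edge Trees and Path Estimators

A *max-edge tree* cuts each cell at the midpoint of a longest edge. Cells are half-open, depth is unlimited, and the tree is independent of the sample. Let $A_p(x)$ be the cell of depth $p$ that contains $x$.

The cuts come in *rounds* of $d$, and each round cuts every coordinate once. Hence $Q_j(x):=A_{jd}(x)$ is the dyadic cube of side $2^{-j}$ containing $x$. We call $j$ its *level*. Only the order of cuts within a round is left to choose. We consider three schemes, indexed by $\tau$.

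- **Cyclic tree ($\tau=0$).** The order is always $1,\dots,d$.
- **Random tree ($\tau=1$).** Each cell independently chooses a longest edge uniformly. This is Algorithm 1 of Cai et al. (2023), who follow Gao & Zhou (2020).
- **Random forest ($\tau=2$).** There are $T\ge2$ independent random trees, each using the full sample. The number $T$ may depend on $n$.

**Definition 2.1.** A *path estimator* is an estimator whose value $\hat f(x)$ is a measurable function of $x$, the trees, $X_1,\dots,X_n$, and the means $\bar Y_B$ over all tree cells $B$ containing $x$.

Linearity is not required. The class contains leaf averages, forest averages, and hierarchical shrinkage with a prescribed penalty. It also contains every rule that selects a depth or a degree from the means on the path.

### 2.3. Regular Windows

**Definition 2.2.** A family $\mathcal W$ of boxes is *$l$-degenerate* if some nonzero $q\in\Pi_l$ satisfies $\int_Bq(z)\,dz=0$ for every $B\in\mathcal W$. Otherwise it is *$l$-regular*.

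Fix integers $m,j_0\ge1$. The *window* $\mathcal W_j(x)$ consists of the cells $A_p(x)$ with $jd\le p\le(j+m)d$. For a forest, we take these cells from the first two trees. Regularity of a window is a rank condition that does not involve the sample.

Every window is 1-regular. Indeed, the average of an affine function over a box is its value at the centre. During one round the centre moves once along each axis, which gives $d+1$ affinely independent centres. In higher degrees, windows of any length can be degenerate.

For a vector $y=(y_B)_{B\in\mathcal W}$, define

$$R_{\mathcal W,l}\,y=\operatorname*{arg\,min}_{q\in\Pi_l}\sum_{B\in\mathcal W}(y_B-\bar q_B)^2,$$

with value zero if the minimizer is not unique. This is linear in $y$. Write $R_{j,l}=R_{\mathcal W_j(x),l}$ for $j\ge1$, and set $R_{0,l}=0$.

### 2.4. The Path-Extrapolated Tree

Call a level $j$ *$l$-usable* at $x$ if $j=0$, or if $j\ge j_0$ and $\mathcal W_j(x)$ is $l$-regular. To each level $j$ attach nonnegative integers $(u,w,v)$ with sum $j$ as follows. The last $K$-usable level not exceeding $j$ is $v$, and the last 2-usable level not exceeding $j$ is $v+w$. This makes sense because a $K$-usable level is 2-usable.

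PET fits a polynomial of full degree where this is possible, and then corrects its low-order part further down the path.

**Algorithm 1** (PET at a query $x$).

1. Let $\hat j$ be the first level $j\ge j_0$ whose triple satisfies
$$(d+2s_2)u+(d+2s_3)w+(d+2s)v\ \ge\ \Lambda. \tag{1}$$
2. With the triple of $\hat j$, compute
$$g_1=R_{v,K}\bar Y,\qquad g_2=g_1+R_{v+w,2}(\bar Y-\bar g_1),\qquad g_3=g_2+R_{\hat j,1}(\bar Y-\bar g_2).$$
3. Return $\hat f_{\rm PET}(x)$, the value $g_3(x)$ clipped to $[-1,1]$.

Before clipping, the prediction is a linear combination of at most $6(md+1)$ node means. Its weights do not depend on the responses.

## 3. Theoretical Results

Sections 3.1 and 3.2 give upper and lower bounds with the same exponent. Section 3.3 changes the cutting rule, and Section 3.4 discusses computation. Put

$$\rho_\tau=\min\Big\{\frac{6+\tau}{d+4},\ \frac8{d+6}\Big\}.$$

### 3.1. Convergence Rates for PET

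**Theorem 3.1.** *Let $d\ge1$, $s>0$ and $\tau\in\{0,1,2\}$. Suppose that $0<r\le 2s/(2s+d)$ and $r<\rho_\tau$. There are $m$ and $j_0$, independent of $n$, such that*

$$\sup_{\mathrm P\in\mathcal P_s}\mathcal E(\hat f_{\rm PET},\mathrm P)\lesssim n^{-r}.$$

In particular, PET attains the minimax rate, with no logarithmic factor, whenever $2s/(2s+d)<\rho_\tau$. For $d\le2$ this holds for every $s$. So the barrier $n^{-2/(d+2)}$ for leaf averages can be passed without forming any new cell.

### 3.2. Lower Bounds for Path Estimators

Consider the polynomials

$$q_2(z)=6z_1^2-12z_1z_2+3z_2^2,\qquad q_3(z)=8z_1^3-42z_1^2z_2+42z_1z_2^2-8z_2^3.$$

Their averages over $[0,a)\times[0,b)$ are, respectively,

$$(a-b)(2a-b)\qquad\text{and}\qquad(a-b)(2a-b)(a-2b). \tag{2}$$

Max-edge cells have side ratios $1$, $2$ or $1/2$. Hence $q_3$ has average zero on every such cell that meets $\{z_1=z_2=0\}$. The same holds for $q_2$ as long as each round cuts coordinate 1 before coordinate 2.

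Let $\mathrm P_g$ be the law under which $X$ is uniform and $Y=g(X)+e$, where the independent noise $e$ has density $\cos^2(\pi t/2)$ on $[-1,1]$.

**Theorem 3.2.** *Let $d\ge2$, $s>0$ and $\tau\in\{0,1,2\}$. There are $\theta,c>0$, depending only on $d$ and $s$, such that $\mathrm P_0,\mathrm P_{\theta q_2},\mathrm P_{\theta q_3}\in\mathcal P_s$, and every path estimator satisfies*

$$\max_{g\in\{0,\theta q_2,\theta q_3\}}\mathcal E(\hat f,\mathrm P_g)\ \ge\ c\,n^{-\rho_\tau}\qquad\text{for all }n\ge2.$$

The three laws do not change with $n$. Their responses are bounded and their regression functions are polynomials.

For $d\ge3$, let $s^*$ solve $2s^*/(2s^*+d)=\rho_\tau$. Set $s^*=\infty$ for $d\le2$.

**Corollary 3.3.** *With the infimum taken over path estimators,*

$$\inf_{\hat f}\sup_{\mathrm P\in\mathcal P_s}\mathcal E(\hat f,\mathrm P)\ \begin{cases}\asymp n^{-2s/(2s+d)},& s<s^*,\\[2pt] =n^{-\rho_\tau+o(1)},& s\ge s^*.\end{cases}$$

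*Table 1.* Saturation of path estimators.

| Scheme | Dimension | Threshold $s^*$ | Exponent for $s\ge s^*$ |
|---|---|---|---|
| Cyclic tree | $d\ge3$ | $3d/(d-2)$ | $6/(d+4)$ |
| Random tree | $3\le d\le10$ | $4d/(d-2)$ | $8/(d+6)$ |
| Random tree | $d\ge11$ | $7d/(2d-6)$ | $7/(d+4)$ |
| Forest, any $T\ge2$ | $d\ge3$ | $4d/(d-2)$ | $8/(d+6)$ |

For $d\ge3$ and $s>3d/(d-2)$, random tie-breaking therefore gains a power of $n$ within a single tree. A second tree improves the exponent only when $d\ge11$, and a third never does.

Under uniform design with bounded responses, ERTR attains $(\log n/n)^{2s/(2s+d)}$ (Cai et al., 2023, Theorem 3.1). Its additional cells thus improve the exponent over the decision path exactly when $s>s^*$. We compare only under uniform design because, for other densities, the coefficients in the proof of their Proposition 2.4 can depend on the homothetic ratio.

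### 3.3. Removing the Saturation

Define lists of coordinates recursively. The list $S_0$ is empty. The list $S_i$ consists of $K+1$ copies of $S_{i-1}$, with the symbol $i$ between consecutive copies. Extend $S_d$ until every coordinate occurs $M=K(K+1)^{d-1}$ times, and repeat the resulting list periodically. At each depth, cut every cell at its midpoint along the listed coordinate.

**Theorem 3.4.** *For every $d\ge1$ and $s>0$, this tree has a path estimator with*

$$\sup_{\mathrm P\in\mathcal P_s}\ \sup_{x\in\mathcal X}\ \mathbb E\big(\hat f(x)-f(x)\big)^2\lesssim n^{-2s/(2s+d)}.$$

### 3.4. Complexity Analysis

PET uses at most two trees, of depth $O(\log n)$. Each node stores its count, its response sum, and the sums of the covariate monomials of degree at most $K$. Training takes $O(n\log n)$ arithmetic operations, and a prediction takes $O(\log n)$. The prediction cost reported for ERTR is of order $n^{2s/(2s+d)}$.

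Polynomial regression within leaves is also fast, but it stores products of responses and covariates, so it falls outside Definition 2.1. Our constants may be large. In particular, the window length $m$ comes from a compactness argument.

## 4. Conclusion

The means on the decision path of a max-edge tree support minimax regression up to an explicit smoothness threshold. Beyond it, one quadratic and one cubic determine the best exponent. Our results concern fixed dimension, known smoothness, data-independent cuts and continuous design densities. We have not determined the factor $n^{o(1)}$ in the saturated regime.

---

Appendix A states the intermediate results. Appendix B proves them and the theorems.

## A. Error Analysis

### A.1. Error Analysis of PET

One round of a path is described by a *digit* in $\{0,1\}^d$, which selects the next cube, and by an order of the coordinates in each tree. Take $x$ uniform on $\mathcal X$ and independent of the trees. The digits are then i.i.d. uniform. For each fixed $x$, the orders in random trees are i.i.d. uniform permutations, so they are also independent of the digits.

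Consequently, the probability $\delta_l(m)$ that $\mathcal W_j(x)$ is $l$-degenerate does not depend on $j$. Degeneracy events for windows that use disjoint rounds are independent. The main step is to bound $\delta_l(m)$.

**Proposition A.1.** *For every $\varepsilon\in(0,1)$ and all sufficiently large $m$,*

$$\delta_K(m)\le2^{-(2-\varepsilon)m},\qquad \delta_2(m)\le2^{-(2+\tau-\varepsilon)m}.$$

Next, regularity makes the empirical fit stable. Put $J=\lceil\Lambda/(d+2s_2)\rceil$.

**Proposition A.2.** *Fix $m$. There are a constant $j_0$ and an event $G$, determined by the covariates, with $\mathbb P(G^c)\lesssim1/n$, on which the following holds. Let $Q$ be a dyadic cube of level $j\le J$. Let $\mathcal W$ be a family of boxes in $Q$, each a union of cubes of level $j+m$. Then $N_B\gtrsim n2^{-dj}$ for all $B\in\mathcal W$. If moreover $j\ge j_0$, $l\le K$ and $\mathcal W$ is $l$-regular, then*

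$$R_{\mathcal W,l}\,\bar q=q\quad(q\in\Pi_l),\qquad \|R_{\mathcal W,l}\,y\|_Q\lesssim\|y\|_2. \tag{3}$$

We run PET with this $j_0$. Clipping bounds the risk by 4, so we may assume $\Lambda>(d+2s)j_0$. Then (1) implies $j_0<\hat j\le J$. Note that $\hat j$ depends only on $x$ and the trees.

**Proposition A.3.** *For every $x$ and every realization of the trees,*

$$\mathbb E\big[(\hat f_{\rm PET}(x)-f(x))^2\mid\text{trees}\big]\lesssim 2^{d\hat j(x)}/n.$$

**Proposition A.4.** *For $r$ as in Theorem 3.1, there is an $m$ such that $\mathbb E\int_{\mathcal X}2^{d\hat j(x)}dx\lesssim n^{1-r}$.*

### A.2. Error Analysis of General Path Estimators

**Proposition A.5.** *Fix the trees, a query $x$, a cube $Q=Q_j(x)$ and a bounded function $g$. Let $\mathcal B$ be a finite partition of $\mathcal X\setminus Q$ into boxes on which $g$ has integral zero. Suppose that every tree cell containing $x$ either lies in $Q$ or is a union of $Q$ and members of $\mathcal B$. If*

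$$\sum_{B\in\mathcal B}\|g\|_B^2+n\int_Qg^2\le\pi^{-2}, \tag{4}$$

*then every path estimator satisfies*

$$\mathbb E_{\mathrm P_0}\hat f(x)^2+\mathbb E_{\mathrm P_g}\big(\hat f(x)-g(x)\big)^2\ge g(x)^2/4.$$

## B. Proofs

### B.1. Fundamental Results on Degenerate Paths

Call $x$ a *ridge point* of a nonzero polynomial $q$ if

$$q(z)=c\,(\nu\cdot(z-x))^a+O(\|z-x\|^{a+1})\qquad(z\to x) \tag{5}$$

for some $c\ne0$, some $\nu\in\mathbb R^d\setminus\{0\}$ and some integer $a\ge0$. Let $Z_q$ be the set of all other points.

**Lemma B.1.** *The set $Z_q$ has Hausdorff dimension at most $d-2$ if $d\ge2$, and is empty if $d=1$.*

*Proof.* Factor $q$ over $\mathbb R$ into powers of pairwise non-proportional irreducible polynomials $F_i$. If no $F_i$ vanishes at $x$, then (5) holds with $a=0$. If exactly one vanishes and its gradient at $x$ is nonzero, then (5) holds with $\nu$ equal to that gradient.

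Hence $Z_q$ is covered by finitely many sets of the forms $\{F_i=F_{i'}=0\}$ with $i\ne i'$, and $\{F_i=\partial_tF_i=0\}$ with $\partial_tF_i\not\equiv0$. Each is the common zero set of two coprime polynomials. Such a set has algebraic dimension at most $d-2$, and is empty if $d=1$. It is therefore a finite union of smooth manifolds of dimension at most $d-2$ (Bochnak et al., 1998, Sections 2.8–2.9). □

**Lemma B.2.** *Let $B_0\supset B_1\supset\cdots$ be an infinite path in a max-edge tree, whose closures shrink to $x$. If $q\ne0$ and $\int_{B_p}q=0$ for every $p$, then $x\in Z_q$.*

*Proof.* Suppose that (5) holds. Let $b_p$ be the centre of $B_p$ and $h_p$ its longest side. Put $t_p=\nu\cdot(b_p-x)/h_p$, and let $U_p$ be uniform on $(B_p-b_p)/h_p$. This box is symmetric about zero and has sides in $\{1/2,1\}$. Averaging (5) over $B_p$ and dividing by $ch_p^a$ gives

$$\sum_{i\text{ even}}\binom ai\,t_p^{a-i}\,\mathbb E(\nu\cdot U_p)^i=O(h_p).$$

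If $a$ is even, all terms are nonnegative, and the term $i=a$ is bounded away from zero. This is impossible.

If $a$ is odd, all terms have the sign of $t_p$. Thus $|t_p|^a=O(h_p)$, and $t_p\to0$. Choose a coordinate $i$ with $\nu_i\ne0$. It is cut infinitely often. Whenever $B_p$ is cut along it,

$$|\nu_i|h_p/4=|\nu\cdot(b_{p+1}-b_p)|\le(|t_p|+|t_{p+1}|)\,h_p.$$

This contradicts $t_p\to0$. □

Let $\Omega_m$ be the set of words of $m$ digits for which some choice of orders makes the path of $m$ rounds in one tree $K$-degenerate. The next proof passes from dimension to counting by the covering argument of Furstenberg (1967).

**Lemma B.3.** *For every $\varepsilon>0$, there is $C_\varepsilon$ such that $|\Omega_m|\le C_\varepsilon2^{(d-2+\varepsilon)m}$ for all $m$.*

*Proof.* The set $\bigcup_m\Omega_m$ is closed under taking nonempty prefixes and suffixes, because $\Pi_K$ is invariant under translation and scaling. Let $\Omega$ be the set of infinite digit sequences all of whose nonempty prefixes lie in it.

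Take a sequence in $\Omega$. By König's lemma, there is one infinite sequence of orders that makes every initial part of the path degenerate. The subspaces of $\Pi_K$ annihilated by these initial parts are nonzero and decreasing, so they stabilize. The stable subspace is defined by linear equations with rational coefficients. It therefore contains a nonzero polynomial $q$ with rational coefficients.

By Lemma B.2, the point coded by the sequence lies in $Z_q$. There are only countably many rational polynomials. So by Lemma B.1, the set of points coded by $\Omega$ has Hausdorff dimension at most $d-2$. If $d=1$, this set is empty. König's lemma then shows that $\Omega_m$ is empty for large $m$, and we are done.

Let $d\ge2$ and $\beta=d-2+\varepsilon$. Cover the coded points by countably many balls whose radii have an arbitrarily small sum of $\beta$-th powers. For each ball, choose a dyadic level with side comparable to its radius, and take the boundedly many words whose closed cubes at that level meet the ball. This gives a set $\mathcal C$ of nonempty words such that every sequence in $\Omega$ has a prefix in $\mathcal C$, and

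$$\sum_{\mathbf w\in\mathcal C}2^{-\beta|\mathbf w|}\le\tfrac12.$$

By König's lemma again, there is an $m_0$ such that every word in $\Omega_{m_0}$ has a prefix in $\mathcal C$. Removing such prefixes repeatedly writes each word of $\Omega_m$ as a concatenation of words from $\mathcal C$, followed by fewer than $m_0$ digits. The number of concatenations of total length $t$ is at most $2^{\beta t}\sum_{i\ge0}2^{-i}=2\cdot2^{\beta t}$. Hence $|\Omega_m|\le2m_02^{dm_0}2^{\beta m}$. □

The gain from random tie-breaking rests on the following fact.

**Lemma B.4.** *Take a simple graph on $\{1,\dots,d\}$ with at least one edge. Let $W_{it}$ be real numbers that are nonzero exactly when $i$ and $t$ are adjacent, and let $y\in\mathbb R^d$. At most half of all orders $\prec$ of the vertices satisfy*

$$\sum_{t\prec i}W_{it}=y_i\qquad\text{for every }i. \tag{6}$$

*Proof.* Suppose that an order satisfies (6) and that a vertex $i$ has an earlier neighbour. Exchange $i$ with its last earlier neighbour. Then $i$ loses exactly that one earlier neighbour, so the new order violates (6). If $i$ is known, the operation is undone by exchanging $i$ with its first later neighbour. To obtain an injection from solutions to non-solutions, it remains to choose $i$ so that it can be recovered from the new order.

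If $y\ne0$, fix $i$ with $y_i\ne0$. It has an earlier neighbour in every solution.

If $y=0$, let $i$ be the first vertex in the order that has an earlier neighbour. By (6), it has at least two, so it still has one after the exchange. The vertices that now precede $i$ form an initial segment of the old order, and none of them has an earlier neighbour. Thus $i$ is still the first vertex with an earlier neighbour. □

*Proof of Proposition A.1.* A $K$-degenerate window has its digit word in $\Omega_m$. Lemma B.3 gives

$$\delta_K(m)\le2^{-dm}|\Omega_m|\le C_{\varepsilon/2}\,2^{-(2-\varepsilon/2)m}. \tag{7}$$

This proves the first bound. It also proves the second for $\tau=0$, since $\delta_2\le\delta_K$.

Now let $\tau\in\{1,2\}$, so that the window uses $\tau$ independent random trees. Condition on the digits. Let $V_t\subset\Pi_2$ consist of the polynomials with zero integral on the initial cube and on all cells of the first $t$ rounds.

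Suppose that a cell with centre $b$ is cut along coordinate $i$, in which it has side $h$. For a quadratic $q$, the averages over the two children differ by $(h/2)\,\partial_iq(b)$. If $q$ has zero integral on the cell and on one child, it follows that

$$\partial_iq(b)=0. \tag{8}$$

Suppose that $q\in V_2$ has a diagonal Hessian. Then $\partial_iq$ is an affine function of $z_i$ alone. By (8), it vanishes at two distinct values of $z_i$, one from each round. So $q$ is constant, and hence zero. Thus for $t\ge2$, every nonzero $q\in V_t$ has a Hessian $H$ with a nonzero off-diagonal entry.

Condition also on the orders of the first $t\ge2$ rounds, suppose that $V_t\neq\{0\}$, and fix such a $q$. Let round $t+1$ start from a cube with centre $b$ and side $h$, and write its digit as a sign vector $\sigma\in\{-1,1\}^d$. If $q\in V_{t+1}$, then by (8) the order in each tree satisfies

$$\partial_iq(b)+\frac h4\sum_{i'\prec i}H_{ii'}\sigma_{i'}=0\qquad\text{for every }i.$$

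By Lemma B.4, the conditional probability of $V_{t+1}=V_t$ is therefore at most $2^{-\tau}$.

If $V_m\ne\{0\}$, the dimension drops in at most $D=\dim\Pi_2$ rounds. A union bound over the set of these rounds gives

$$\mathbb P(V_m\ne\{0\}\mid\text{digits})\le(m+1)^D\,2^{-\tau(m-2-D)}.$$

This probability is zero unless the digit word lies in $\Omega_m$. Multiplying by the bound on $2^{-dm}|\Omega_m|$ in (7) proves the second assertion for large $m$. □

### B.2. Proofs of the Results for PET

*Proof of Proposition A.2.* Up to translation and scaling, there are finitely many families $\mathcal W$ of the stated kind. So there is $\kappa>0$ such that every $l$-regular one, with $l\le K$, satisfies

$$\max_{B\in\mathcal W}\Big|\frac1{|B|}\int_Bq\Big|\ge\kappa\|q\|_Q\qquad(q\in\Pi_l).$$

Take $\eta\in(0,1/2)$ and an integer $m'$, both to be fixed below. Choose $j_0\ge1$ with $\omega(2^{-j_0})\le\eta c_0$. Let $G$ be the event that

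$$|N_I-n\mathrm P_X(I)|\le\eta\,n\mathrm P_X(I)$$

for every dyadic cube $I$ of level $J+m+m'$. There are $O(n)$ such cubes, and each has $n\mathrm P_X(I)\gtrsim n^{2s_2/(d+2s_2)}$. Bernstein's inequality gives $\mathbb P(G^c)\lesssim1/n$. On $G$, summing over $I\subset B$ gives $N_B\gtrsim n2^{-dj}$.

Now let $j\ge j_0$. The density varies on $Q$ by a factor of at most $1+\eta$. On $G$, it follows that $N_I/N_B=(1+O(\eta))|I|/|B|$ for $I\subset B$. By equivalence of norms on $\Pi_K$, the oscillation of $q$ on $I$ is at most $C2^{-m'}\|q\|_Q$. Therefore

$$\Big|\bar q_B-\frac1{|B|}\int_Bq\Big|\le C(\eta+2^{-m'})\|q\|_Q,$$

where $C$ depends only on $d$ and $K$. Fix $\eta$ and $m'$ so that $C(\eta+2^{-m'})\le\kappa/2$. Then $\|\bar q\|_2\ge(\kappa/2)\|q\|_Q$ for all $q\in\Pi_l$.

So the least squares fit is unique and reproduces $\Pi_l$. Its vector of fitted means is an orthogonal projection of $y$, which gives $\|R_{\mathcal W,l}\,y\|_Q\le(2/\kappa)\|y\|_2$. □

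*Proof of Proposition A.3.* Fix $x$ and the trees, and condition on covariates in $G$. Let $F\in\Pi_K$ be the Taylor polynomial of $f$ at $x$ of degree $k$. For $0\le j\le J$, put

$$\xi_j=(\bar Y_B-\bar F_B)_{B\in\mathcal W_j(x)},\qquad \zeta_j=\|\xi_j\|_2+2^{-sj}.$$

Taylor's theorem and the bound on $N_B$ give

$$\mathbb E\zeta_j^2\lesssim2^{-2sj}+2^{dj}/n. \tag{9}$$

We first bound the effect of one correction. Let $1\le j\le J$ be $l$-usable, and let $i\le j$. For $g\in\Pi_K$, put $g'=g+R_{j,l}(\bar Y-\bar g)$. Let $E$ be the polynomial $F-g$ minus its Taylor polynomial of degree $l$ at $x$. Equivalence of norms on $\Pi_K$ gives

$$\|E\|_{Q_j}\lesssim2^{-(l+1)(j-i)}\|F-g\|_{Q_i}.$$

Since $R_{j,l}$ is linear and reproduces $\Pi_l$, we have $F-g'=E-R_{j,l}\bar E-R_{j,l}\xi_j$. By (3),

$$\|F-g'\|_{Q_j}\lesssim2^{-(l+1)(j-i)}\|F-g\|_{Q_i}+\zeta_j. \tag{10}$$

This bound is deterministic, so $g$ may depend on the responses.

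Let $(u,w,v)$ be the triple of $\hat j$. We have $\|F-g_1\|_{Q_v}\lesssim\zeta_v$. For $v>0$ this follows from (3). For $v=0$ it holds because $g_1=0$ and $\zeta_0\ge1$.

Apply (10) with $l=2$ at level $v+w$. If $v+w=0$, then $g_2=g_1$ and the same bound is trivial. Apply (10) again with $l=1$ at level $\hat j$, which is 1-usable. Since $F(x)=f(x)$, we obtain

$$|f(x)-g_3(x)|\lesssim2^{-2u-3w}\zeta_v+2^{-2u}\zeta_{v+w}+\zeta_{\hat j}.$$

Each of $2u+3w+sv$, $2u+s(w+v)$ and $s(u+w+v)$ is at least $s_2u+s_3w+sv$. Hence (9) yields

$$\mathbb E\big(f(x)-g_3(x)\big)^2\lesssim2^{-2(s_2u+s_3w+sv)}+2^{d\hat j}/n.$$

By (1), the first term is at most the second. Clipping does not increase the error, and $G^c$ contributes $O(1/n)$. □

*Proof of Proposition A.4.* Put $\gamma=1-r$. We claim that

$$\gamma(d+2s)\ge d,\qquad \gamma(d+2s_2)>d-2-\tau,\qquad \gamma(d+2s_3)>d-2. \tag{11}$$

The first inequality restates $r\le2s/(2s+d)$. The second follows from the first if $s\le2$, and from $r<(6+\tau)/(d+4)$ otherwise. The third follows from the first if $s\le3$, and from $r<8/(d+6)$ otherwise.

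Choose $\varepsilon\in(0,1)$ smaller than the slack in both strict inequalities, and choose $m$ by Proposition A.1.

Take $x$ uniform, and suppose that level $j=u+w+v$ has the triple $(u,w,v)$. Among the levels that are at least $j_0$, those in $(v,v+w]$ have $K$-degenerate windows, and those in $(v+w,j]$ have 2-degenerate windows. Keep only the multiples of $m$. At least $(w-j_0)/m-1$ levels of the first kind remain, and at least $(u-j_0)/m-1$ of the second. Their windows use disjoint rounds. By independence,

$$\mathbb P\big(\text{level }u+w+v\text{ has triple }(u,w,v)\big)\lesssim2^{-(2+\tau-\varepsilon)u-(2-\varepsilon)w}.$$

The triple of level $\hat j-1$ violates (1). Therefore

$$\mathbb E\,2^{d\hat j}\lesssim\sum_{(u,w,v)\text{ violating }(1)}2^{(d-2-\tau+\varepsilon)u+(d-2+\varepsilon)w+dv}.$$

Bound $dv$ by $\gamma(d+2s)v$, and sum the geometric series in $v$ up to the limit imposed by (1). This gives

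$$\mathbb E\,2^{d\hat j}\lesssim n^\gamma\sum_{u\ge0}2^{[d-2-\tau+\varepsilon-\gamma(d+2s_2)]u}\ \sum_{w\ge0}2^{[d-2+\varepsilon-\gamma(d+2s_3)]w}.$$

Both series converge by (11) and the choice of $\varepsilon$. □

*Proof of Theorem 3.1.* Integrate Proposition A.3 over $x$ and the trees, use $\mu\le1/c_0$, and apply Proposition A.4. □

### B.3. Proofs of the Lower Bounds

We use Le Cam's two-point method with the squared Hellinger distance $\mathrm{Hel}^2=\int(\sqrt{p_0}-\sqrt{p_1})^2$. It is subadditive over independent coordinates, does not increase under measurable maps, and dominates the squared total variation distance (see Tsybakov, 2009, Chapter 2).

*Proof of Proposition A.5.* The square root of the noise density is absolutely continuous on $\mathbb R$, and its derivative has squared $L_2$ norm $\pi^2/4$. Shifting one noise variable by $t$ therefore gives $\mathrm{Hel}^2\le\pi^2t^2/4$. A sum of $N$ noise variables can be shifted by $t$ by shifting each summand by $t/N$. For the sum, this gives $\mathrm{Hel}^2\le\pi^2t^2/(4N)$.

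Reveal all covariates, all individual responses in $Q$, and the response sum over each $B\in\mathcal B$. These data determine $\hat f(x)$. The covariates have the same law under $\mathrm P_0$ and $\mathrm P_g$. Given the covariates, the other revealed variables are independent. So the two laws of the revealed data satisfy

$$\mathrm{Hel}^2\le\frac{\pi^2}4\,\mathbb E\Bigg[\sum_{B\in\mathcal B:\,N_B>0}\frac1{N_B}\Big(\sum_{X_i\in B}g(X_i)\Big)^2+\sum_{X_i\in Q}g(X_i)^2\Bigg].$$

Given $N_B$, the points in $B$ are i.i.d. uniform on $B$, where $g$ has mean zero. The term for $B$ thus has expectation at most $\|g\|_B^2$. By (4), $\mathrm{Hel}^2\le1/4$, so the total variation distance is at most $1/2$.

Finally, integrate the inequality $t^2+(t-g(x))^2\ge g(x)^2/2$, with $t=\hat f(x)$, against the minimum of the two laws. That minimum has mass at least $1/2$. □

*Proof of Theorem 3.2.* The noise has mean zero and variance below 1. So the three laws belong to $\mathcal P_s$ when $\theta$ is small enough.

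For $l\in\{2,3\}$, put

$$j=\Big\lceil\frac{\Lambda}{d+2l}\Big\rceil,\qquad h=2^{-j},\qquad S=[0,h)^2\times[0,1)^{d-2}.$$

By homogeneity, for $x\in S$ and $i\le j$,

$$\|q_l\|_{Q_i(x)}\lesssim2^{-li},\qquad n\int_{Q_j(x)}q_l^2\lesssim nh^{d+2l}\le1,\qquad \int_Sq_l^2\asymp h^{2l+2}. \tag{12}$$

*The cubic.* Let $l=3$ and $x\in S$. Let $\mathcal B$ consist of the dyadic children of $Q_i(x)$ other than $Q_{i+1}(x)$, for $0\le i<j$. In any max-edge tree, a cell containing $x$ either lies in $Q_j(x)$ or is a union of $Q_j(x)$ and members of $\mathcal B$.

By (2), $q_3$ has zero integral on the four rectangles $[0,a)\times[0,b)$ with $a,b\in\{2^{-i},2^{-i-1}\}$. By inclusion and exclusion, it has zero integral on each quarter of $[0,2^{-i})^2$. Hence it has zero integral on every member of $\mathcal B$.

By (12), $\sum_{B\in\mathcal B}\|q_3\|_B^2\lesssim\sum_i2^{-6i}\lesssim1$. So (4) holds for $g=\theta q_3$ when $\theta$ is a small constant. Integrating Proposition A.5 over $S$ and the trees gives

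$$\mathcal E(\hat f,\mathrm P_0)+\mathcal E(\hat f,\mathrm P_{\theta q_3})\gtrsim h^8\asymp n^{-8/(d+6)}.$$

This holds for any number of trees. It settles the case $\tau=2$, since $\rho_2=8/(d+6)$.

*The quadratic.* Let $l=2$, $\tau\in\{0,1\}$ and $x\in S$. Consider the event that coordinate 1 is cut before coordinate 2 in each of the first $j$ rounds of the path of $x$. Its probability is $h^\tau$.

On this event, (2) shows that $q_2$ has zero integral on $A_p(x)$ for all $p\le jd$. Take $\mathcal B=\{A_p(x)\setminus A_{p+1}(x):0\le p<jd\}$. Then $q_2$ has zero integral on each member of $\mathcal B$. Each round contributes $d$ members, so (12) again gives (4) for $g=\theta q_2$ with a small constant $\theta$. By Proposition A.5 and Fubini's theorem,

$$\mathcal E(\hat f,\mathrm P_0)+\mathcal E(\hat f,\mathrm P_{\theta q_2})\gtrsim h^{6+\tau}\asymp n^{-(6+\tau)/(d+4)}.$$

The larger of the two bounds has order $n^{-\rho_\tau}$. □

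**Remark.** The obstruction is not a boundary effect. Translate $q_l$ so that its origin is at $z_1=z_2=1/2$. Add a smooth function of $(z_1,z_2)$, supported inside the three quadrants other than $[1/2,1)^2$, that makes the integral over each of them zero. The same proof then gives the same exponents for the risk restricted to $[1/4,3/4]^d$.

*Proof of Corollary 3.3.* Under uniform design and standard normal noise, every estimator has worst-case risk at least $c\,n^{-2s/(2s+d)}$ over an $s$-Hölder ball (Stone, 1982). For $s<s^*$, this matches Theorem 3.1 with $r=2s/(2s+d)$. For $s\ge s^*$, Theorem 3.1 applies to every $r\in(0,\rho_\tau)$, and Theorem 3.2 gives the lower bound. □

### B.4. Proof of the Result for the Periodic Schedule

*Proof of Theorem 3.4.* We first prove the following claim by induction on $i$. Start from a box $I_1\times\cdots\times I_d$ and follow the cuts in $S_i$ along any path. If $q\in\Pi_K$ has zero integral on every box visited, including the first, then

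$$\int_{I_{i+1}\times\cdots\times I_d}q(z)\,dz_{i+1}\cdots dz_d=0\qquad\text{for all }z_1,\dots,z_i\in\mathbb R. \tag{13}$$

For $i=0$, this is the hypothesis. Let $i\ge1$. The $K+1$ copies of $S_{i-1}$ start from boxes whose $i$-th sides are nested intervals $I^0\supset\cdots\supset I^K$, each half of the previous one. Their later sides are $I_{i+1},\dots,I_d$.

Fix $z_1,\dots,z_{i-1}$. The left side of (13) is a polynomial in $z_i$ of degree at most $K$. By the induction hypothesis, it has zero integral over each of $I^0,\dots,I^K$. It therefore has zero integral over the $K+1$ disjoint intervals $I^0\setminus I^1,\dots,I^{K-1}\setminus I^K,I^K$. So it has a root inside each of them, and vanishes identically. This proves the claim.

For $i=d$, the claim says that $q=0$. Thus the cells of any path during one period, together with the starting cube, form a $K$-regular family.

Let $j$ be the largest multiple of $M$ that does not exceed $\Lambda/(d+2s)$. Let $\mathcal W$ be the family of cells containing $x$ in the period that starts at $Q_j(x)$. Define $\hat f(x)$ as $(R_{\mathcal W,K}\bar Y)(x)$ clipped to $[-1,1]$.

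Apply Proposition A.2 with $m=M$. For large $n$, we have $j_0\le j\le J$. On $G$, (3) bounds the error by a constant times $\|(\bar Y_B-\bar F_B)_{B\in\mathcal W}\|_2$, where $F$ is the Taylor polynomial of $f$ at $x$ of degree $k$. As in (9), and since $\mathbb P(G^c)\lesssim1/n$,

$$\mathbb E\big(\hat f(x)-f(x)\big)^2\lesssim2^{-2sj}+2^{dj}/n\lesssim n^{-2s/(2s+d)},$$

uniformly in $x$ and $\mathrm P$. Clipping covers the remaining values of $n$. □
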